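# A necessary and sufficient condition for the turnpike property in nonlinear maximum hands-off control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when maximum hands-off control of a nonlinear system has the turnpike property. The systems are control-affine and time-invariant or time-periodic, with bounded inputs and fixed endpoints. They are assumed to satisfy a compactness condition and to have controllable linearizations along bounded free motions. First, it is shown that the $L^0$ and $L^1$ optimal values coincide for long transfers of bounded cost. Next, it is proved that the optimal and nearly optimal transfers of bounded cost have an exponential turnpike property if and only if the chain recurrent set of the drift is hyperbolic. On a compact manifold, this is $\Omega$-stability of the Poincaré map. The turnpikes are then the finitely many mixing components of that set. An optimal trajectory has at most one coasting arc along each of them, and these arcs, on which the input is exactly zero, fill all but a bounded part of the horizon.

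## I. Introduction

The cost functional of an optimal control problem largely decides the shape of its solution. Quadratic costs usually produce inputs that act all the time, whereas the $L^1$ cost of minimum fuel control produces inputs that are switched off on whole intervals [2]. Maximum hands-off control [3] takes this as the objective and minimizes the time during which the input is nonzero. See [4] for a recent survey.

Over a long horizon, one wants to know when such a control acts and where the state goes in the meantime. These are questions of turnpike theory [5], [6]. They take an unusual form here, because the cost does not involve the state and every free motion is optimal. Sakamoto and Nagahara [1] observed that a turnpike can nevertheless be created by the drift. They proved an exponential turnpike inequality for normal linear systems without imaginary eigenvalues, when the initial state lies in the stable subspace and the terminal state in the unstable one. Linear systems with $L^1$ cost are studied further in [7] and in [8], where infinite-horizon optimal inputs in discrete time are shown to vanish after a finite time. For nonlinear systems, sparsity and turnpike estimates have been obtained for neural ODEs with a tracking term in the cost [9], [10]. The geometric method of [11] treats quadratic costs, and the case of several competing turnpikes is raised there as a possible extension.

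In this paper, we characterize the nonlinear systems for which the phenomenon of [1] occurs. We assume a compactness condition and controllability of the linearization along bounded free motions (Assumptions 1 and 2). The main result, Theorem IV.2, states that *optimal and nearly optimal transfers of bounded cost have the turnpike property if and only if the chain recurrent set of the drift is hyperbolic*. Neither normality nor smallness of the endpoints is needed. The turnpikes may be equilibria or, for periodic systems, periodic or chaotic motions, and one optimal trajectory may use several of them. On compact manifolds the condition is $\Omega$-stability, and a similar statement about cheap transfers characterizes structural stability (Corollary III.3). Nearly optimal controls are included, as in [12], [13], because they are used in the converse and because nonlinear $L^1$ problems can have singular arcs [14]. On compact manifolds we also prove a converse that involves only exactly optimal controls, provided the property persists under perturbation of the system (Theorem IV.3).

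The link with stability theory is the costate. A bounded costate marks a direction in which a pulse in the middle of the horizon is about as effective as any other. The absence of bounded costates is, on the other hand, a classical criterion for hyperbolicity and structural stability [15]–[17]. We combine this observation with ideas from Lipschitz and weighted shadowing [18], [19], from targeting in chaotic systems [20], and from the decomposition of trajectories into transitions between recurrent classes [21], [22].

The paper is arranged as follows. §II sets up the problem and compares it with its $L^1$ relaxation. §III characterizes the invariant sets along which it does not pay to act. §IV contains the global turnpike theorem and the asymptotics of the optimal cost. Examples are given in §V.

## II. Sparse corrections and the $L^1$ relaxation

Let $M$ be a connected complete Riemannian manifold with distance $d$, and consider

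$$\dot x=f(t,x)+G(t,x)u,\qquad u(t)\in U=[-1,1]^m. \tag{1}$$

Here $f$ and $G$ are smooth and 1-periodic in $t$, which includes the time-invariant case, and $f$ is complete. On $\mathbb R^m$, $|\cdot|$ is the maximum norm and $|\cdot|_1$ its dual. Lebesgue measure is denoted by $\mu$. The letter $K$ stands for constants that do not depend on the horizon.

Let $\varphi_t$ be the flow of $f$ from time $0$, and let $F=\varphi_1$ be the Poincaré map. For $\Gamma\subset M$ write $\Gamma_t=\varphi_t(\Gamma)$. A *costate along* $\Gamma$ is a solution $p(t)=(D\varphi_t(y)^{-1})^\top p_0$, $t\in\mathbb R$, of the adjoint equation along a free trajectory $\varphi_t(y)$ with $y\in\Gamma$. A *process* is a solution $(x,u)$ of (1) on a compact interval. Its cost on a set $E$ of times is

$$J[u;E]=\int_E\ell(u(t))\,dt,$$

and $J[u]$ is its total cost. We assume that $\ell:U\to[0,1]$ is Borel, that $\ell(0)=0$, and that $\ell(v)\ge b|v|$ for some $b>0$. Maximum hands-off control corresponds to $\ell^0$, which equals $1$ for $v\ne0$. The $L^1$ cost $\ell(v)=|v|$ and, after scaling, the channelwise costs of [3] are also covered.

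**Problem 1.** Given $s<t$ and $y,z\in M$, minimize $J[u]$ over the processes on $[s,t]$ with $x(s)=y$ and $x(t)=z$.

Let $V(s,y;t,z)\in[0,\infty]$ be the infimum. The *excess* of a process is

$$e[u]=J[u]-V(s,x(s);t,x(t)),$$

so that optimal processes are those with $e[u]=0$. By replacing pieces of a process, one sees that the excesses of its restrictions to nonoverlapping intervals add up to at most $e[u]$.

The following two assumptions are in force in §§II–IV.

**Assumption 1.**
(i) The set $\Lambda$ of points whose two-sided $F$-orbit is bounded is nonempty and compact.
(ii) For every compact $Q\subset M$ there is a compact $X\subset M$ containing all trajectories of (1) whose two endpoints lie in $Q$.

**Assumption 2.** No nonzero costate along $\Lambda$ satisfies $G^\top p\equiv0$.

Assumption 1 is automatic when $M$ is compact. Assumption 2 is controllability of the linearized system, and at an equilibrium of a time-invariant system it is the Kalman rank condition.

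We use two consequences of Gronwall's inequality. They hold uniformly for initial states in a compact set, intervals $[s,t]$ of bounded length, and controls of small $L^1$ norm. First, the transition map of (1) is bounded in $C^2$ and lies within $K\|u\|_{L^1}$ of the free one in $C^1$. Second, if $(x,u)$ and $(x',u')$ have the same initial state, then in normal coordinates at $x(t)$

$$x'(t)=\int_s^t\Phi(t,r)G(r,x(r))(u'-u)(r)\,dr+O(\|u'-u\|_{L^1}^2), \tag{2}$$

where $\Phi$ is the linearized transition map along $(x,u)$.

An $\varepsilon$-chain is a sequence with $d(F(x_k),x_{k+1})\le\varepsilon$. For a compact invariant set $\Gamma$, the *chain recurrent set* $R(\Gamma)$ consists of the points that lie on periodic $\varepsilon$-chains in $\Gamma$ for every $\varepsilon>0$. Put $R=R(\Lambda)$. The following facts are standard [23], [24].

- Limit sets of points of $\Lambda$ are chain transitive, that is, any two of their points are joined by $\varepsilon$-chains within the set for every $\varepsilon>0$.
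- Hausdorff limits of periodic $\varepsilon_j$-chains in a fixed compact set, with $\varepsilon_j\to0$, are invariant and chain transitive. In particular, they lie in $R$.
- Every point of $R(\Gamma)$ lies in a compact invariant chain transitive subset of $R(\Gamma)$.

It suffices to check Assumption 2 along $R$, since normalized translates of a costate violating it accumulate on such a costate along a limit set.

**Proposition II.1.** *For every compact $X$ and all $C,\rho>0$, there is $N$ such that each process in $X$ with $\|u\|_{L^1}\le C$ satisfies $d(x(k),R)<\rho$ for all but at most $N$ integer times $k$.*

*Proof.* Suppose not. For each $j$, the pigeonhole principle gives a process and integers $k<l$ with $d(x(k),R)\ge\rho$, $d(x(k),x(l))\le1/j$ and $\int_k^l|u|\,dt\le1/j$. Then $x(k),\dots,x(l-1)$ is a periodic $O(1/j)$-chain. A Hausdorff limit of these chains is not contained in $R$, a contradiction. ∎

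The next result moves the endpoints of a process by changing the input on a small set.

**Proposition II.2.** *There are an integer $L\ge1$ and $\delta_1,K_1>0$ with the following property. Let $(x,u)$ be a process on $[k,k+L]$, $k\in\mathbb Z$, with $d(x(k),\Lambda)\le\delta_1$ and $\|u\|_{L^1}\le\delta_1$. If*

$$\Delta:=d(y,x(k))+d(z,x(k+L))\le\delta_1,$$

*then some control $u'$ steers $y$ to $z$ on this interval and satisfies $\mu\{u'\ne u\}\le K_1\Delta$.*

*Proof.* (Step 1) There is $L$ such that $G^\top p\not\equiv0$ on $[0,L]$ for all nonzero costates along $\Lambda$. Otherwise, after integer time shifts, there would be costates with $|p_j(0)|=1$ and $G^\top p_j=0$ on $[-j,j]$, and a limit of them would violate Assumption 2.

By compactness and continuity, there are $c>0$ and $\delta_0\in(0,c/4)$ such that the following holds for every process on $[k,k+L]$ with $d(x(k),\Lambda)\le\delta_0$ and $\|u\|_{L^1}\le\delta_0$. For every unit covector $p$ at $x(k+L)$, the uniformly Lipschitz function

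$$\psi(r)=G(r,x(r))^\top\Phi(k+L,r)^\top p$$

satisfies $|\psi|_1\ge c$ on an interval of length $c$. Since $\mu\{|u|>1/2\}\le c/2$, the set $E_0=\{|\psi|_1\ge c,\ |u|\le1/2\}$ has measure at least $c/2$.

(Step 2) Suppose that such a process ends at a small distance $\rho>0$ from $z$. Let $\xi$ represent $z$ in normal coordinates at $x(k+L)$, and let $p$ be dual to $\xi/\rho$. Replace $u$ by $\operatorname{sign}\psi$ on a subset of $E_0$ of measure $\theta\rho$. On this subset $\psi\cdot(\operatorname{sign}\psi-u)\ge c/2$. By (2), the new endpoint $\zeta$ satisfies

$$|\zeta|\le K\theta\rho,\qquad\langle p,\zeta\rangle\ge c\theta\rho/2-K\theta^2\rho^2.$$

Hence $|\xi-\zeta|^2\le(1-c\theta+K\theta^2)\rho^2$. Fix $\theta$ small. Normal coordinates distort distances at this scale by a factor $1+O(\rho)$, so the distance to $z$ drops to at most $\kappa\rho$, with a fixed $\kappa<1$.

(Step 3) Start from $y$ with the control $u$. The endpoint lies within $K\Delta$ of $z$. Iterating Step 2 changes the control on sets of total measure at most $\theta K\Delta/(1-\kappa)$. If $\delta_1$ is small, all iterates satisfy the bounds of Step 1. They converge in $L^1$ to the required control. ∎

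Let $V^0$ and $V^1$ denote $V(0,x_0;T,x_f)$ for $\ell=\ell^0$ and $\ell=|\cdot|$, respectively. For linear systems their equality is known [25].

**Theorem II.3.** *For every compact $Q$ and $C>0$ there is $T_0$ such that, if $x_0,x_f\in Q$, $T\ge T_0$ and $V^1\le C$, then an $L^1$ optimal control exists and $V^0=V^1$. The maximum hands-off controls are then exactly the $L^1$ optimal controls with $|u(t)|\in\{0,1\}$ almost everywhere.*

*Proof.* A minimizing sequence has a weak-$*$ convergent subsequence. Its trajectories stay in a compact set by Assumption 1 and converge uniformly. Lower semicontinuity of the norm gives an $L^1$ optimal process $(x,u)$.

By Proposition II.1, for large $T$ there is an interval $[k,k+L]\subset[0,T]$ with $d(x(k),\Lambda)\le\delta_1/2$ and $\int_k^{k+L}|u|\,dt\le\delta_1/2$. Choose sets $E_j$ of measure $V^1$ whose indicator functions converge weak-$*$ to $|u|$. Put $u_j=1_{E_j}u/|u|$, with $0/0=0$, so that $u_j\to u$ weak-$*$.

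Using $u_j$, solve (1) forward from $x_0$ on $[0,k+L]$ and backward from $x_f$ on $[k+L,T]$. The mismatch at $k+L$ tends to zero, and Proposition II.2 removes it at an $L^0$ cost tending to zero. Thus $V^0\le V^1$. The rest follows from $|v|\le\ell^0(v)$, where equality holds only for $|v|\in\{0,1\}$. ∎

## III. A necessary and sufficient condition for coasting along an invariant set

In this section $\Gamma$ is a nonempty compact $F$-invariant set. We first prove a weighted shadowing estimate. Estimates of this kind are classical [18], but we need one for finite intervals and controlled maps.

**Proposition III.1.** *Suppose that there is no nonzero bounded costate along $\Gamma$. Then there are $a,\delta_2,K_2>0$ with the following property. Let $x_0,\dots,x_N$ lie within $\delta_2$ of $\Gamma$. Let $F_k$ be the transition map of (1) on $[k,k+1]$ for a control of $L^1$ norm at most $\delta_2$. Let $w_k\ge1$ satisfy $e^{-a}\le w_{k+1}/w_k\le e^a$. If*

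$$D:=\sum_{k=0}^{N-1}w_{k+1}\,d(F_k(x_k),x_{k+1})\le\delta_2,$$

*then there are points $y_k$ with $y_{k+1}=F_k(y_k)$ and $\sum_{k=0}^Nw_k\,d(y_k,x_k)\le K_2D$.*

*Proof.* Put $h_k=\exp_{x_{k+1}}^{-1}\circ F_k\circ\exp_{x_k}$ and $A_k=Dh_k(0)$. The maps $h_k$ are uniformly $C^2$ on balls of a fixed radius, and $A_k^{\pm1}$ are uniformly bounded. For $v_k\in T_{x_k}M$ define

$$(\mathcal Lv)_k=v_k-A_{k-1}v_{k-1},\qquad1\le k\le N.$$

On both the domain and the range, use the norm $\|v\|=\sum w_k|v_k|$.

(Step 1) We show that, for small $a$ and $\delta_2$, every $r$ has a preimage under $\mathcal L$ with $\|v\|\le K\|r\|$. By duality, this is equivalent to

$$\|p\|_*\le K\|\mathcal L^*p\|_*,\qquad\|p\|_*=\max_k|p_k|/w_k,$$

for all $p=(p_1,\dots,p_N)$. Here $(\mathcal L^*p)_k=p_k-A_k^\top p_{k+1}$ for $0\le k\le N$, with the conventions $p_0=0$ and $A_N^\top p_{N+1}=0$.

If the claim fails, there is a sequence of data with $a,\delta_2\to0$, $\|p\|_*=1$ and $\|\mathcal L^*p\|_*\to0$. Let the maximum in $\|p\|_*$ be attained at $k_*$, and put $\hat p_j=p_{k_*+j}/w_{k_*}$. Then

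$$|\hat p_0|=1,\qquad|\hat p_j|\le e^{a|j|},\qquad|\hat p_j-A_{k_*+j}^\top\hat p_{j+1}|\le e^{a|j|}o(1).$$

Both $k_*$ and $N-k_*$ tend to infinity. Otherwise the recursion, started from the zero value at the nearer end, would give $\hat p_0\to0$. Along a diagonal subsequence, $x_{k_*+j}$ converges to an orbit $z_j$ in $\Gamma$, and $\hat p_j$ converges to covectors with

$$\pi_j=DF(z_j)^\top\pi_{j+1},\qquad|\pi_j|\le1=|\pi_0|\qquad(j\in\mathbb Z).$$

These define a nonzero bounded costate, a contradiction.

(Step 2) The points $y_k=\exp_{x_k}v_k$ form an orbit when $\mathcal Lv=\mathcal N(v)$, where $\mathcal N(v)_{k+1}=h_k(v_k)-A_kv_k$. We have $\|\mathcal N(0)\|=D$. On the ball $\|v\|\le2KD$, each $|v_k|$ is at most $2K\delta_2$. After decreasing $\delta_2$, the map $\mathcal N$ therefore has Lipschitz constant at most $1/(2K)$ on this ball. Put $v^0=0$ and use Step 1 to solve

$$\mathcal Lv^1=\mathcal N(0),\qquad\mathcal L(v^{j+1}-v^j)=\mathcal N(v^j)-\mathcal N(v^{j-1})$$

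with $\|v^{j+1}-v^j\|\le2^{-j}KD$. The limit is a solution of norm at most $2KD$. ∎

**Theorem III.2.** *The following are equivalent.*

*(i) There are $\delta,\tau,K>0$ such that every process on an interval $[s,t]$, with $J[u]\le\delta$ and $d(x(r),\Gamma_r)\le\delta$ for all $r$, satisfies*

$$J[u;[s+\tau,t-\tau]]\le K\,e[u]. \tag{3}$$

*(ii) There is no nonzero bounded costate along $\Gamma$.*

*When they hold, one can take $K=2$.*

*Proof.* (Step 1) Assume (ii). By restricting the process and later increasing $\tau$ by one, we may take $[s,t]=[0,N]$ with integers $\tau>L$ and $N>2\tau$. Put $J_0=J[u;[\tau,N-\tau]]$. Let $\bar u$ be $u$ with its values on $[\tau,N-\tau]$ replaced by zero.

Apply Proposition III.1 to the points $x(k)$, $L\le k\le N-L$, the transition maps of $\bar u$, and the weights

$$w_k=\exp\big(a\operatorname{dist}(k,[\tau,N-\tau])\big).$$

Errors occur only for $\tau\le k<N-\tau$, where $w_{k+1}=1$. Hence $D\le K_3J_0$, with $K_3$ independent of $\tau$ and $N$. For small $\delta$ we obtain a trajectory $y$ of $\bar u$ on $[L,N-L]$ with

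$$d(y(L),x(L))+d(y(N-L),x(N-L))\le K_2K_3e^{-a(\tau-L)}J_0.$$

Use Proposition II.2 on $[0,L]$ and $[N-L,N]$ to join $y$ to the original endpoints. Since $\ell\le1$, the resulting process costs at most

$$J[u]-J_0+K_1K_2K_3e^{-a(\tau-L)}J_0.$$

For large $\tau$ this is at most $J[u]-J_0/2$, which proves (3) with $K=2$.

(Step 2) Assume (i), and suppose that $p$ is a nonzero bounded costate along a free trajectory $\bar x$ from $\Gamma$. The number

$$\sup\left\{\frac{\langle p(r),G(r,\bar x(r))v\rangle}{\ell(v)}:\ r\in\mathbb R,\ v\in U\setminus\{0\}\right\}$$

is finite, and it is positive by Assumption 2. Scale $p$ so that it equals one. Fix $0<\theta<\min(1,1/K)$, and choose $(t_*,v_*)$ at which the quotient exceeds $1-\theta$.

On the fixed interval $[t_*-\tau-1,t_*+\tau+1]$, start on $\bar x$ and apply the pulse $u_\eta=v_*1_{[t_*,t_*+\eta]}$. For small $\eta$ this process satisfies the hypotheses of (i). Let $u'$ make the same transfer with $J[u']\le J[u_\eta]$, so that $\|u'\|_{L^1}\le\eta/b$. Expand both endpoints about $\bar x$ by (2) and pair them with $p$. This gives

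$$J[u']\ge\int\langle p,Gu'\rangle\,dr=\int\langle p,Gu_\eta\rangle\,dr+O(\eta^2)\ge(1-\theta)J[u_\eta]-O(\eta^2).$$

Thus $e[u_\eta]\le\theta J[u_\eta]+O(\eta^2)$. But (3) requires $J[u_\eta]\le Ke[u_\eta]$, and $J[u_\eta]=\eta\ell(v_*)$. This is impossible for small $\eta$. ∎

Recall that $\Gamma$ is *hyperbolic* if $T_\Gamma M$ has an invariant splitting into a uniformly contracted and a uniformly expanded part. Stability of diffeomorphisms is always meant in the $C^1$ topology.

**Corollary III.3.**
*(a) If $R(\Gamma)=\Gamma$, then (i) holds if and only if $\Gamma$ is hyperbolic.*
*(b) If $M$ is compact, then (i) holds for $\Gamma=M$ if and only if $F$ is structurally stable.*

*Proof.* Let $B^\pm(y)$ be the space of vectors $\xi\in T_yM$ with $DF^k\xi\to0$ as $k\to\pm\infty$. A bounded costate annihilates both spaces.

(a) It follows that hyperbolicity implies (ii). Conversely, a linear bundle automorphism over a compact chain recurrent base is hyperbolic if it has no nonzero bounded orbit [15], [16]. Apply this to the cotangent map and pass to the dual splitting.

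(b) By Mañé's criterion ([17]; see [19, Proposition 4]), $F$ is structurally stable if and only if $B^+(y)+B^-(y)=T_yM$ for all $y$. This condition implies (ii). Conversely, assume (ii). Use Step 1 of Proposition III.1 with $x_k=F^k(y)$, $|k|\le N$, $w_k=e^{a|k|}$, and a right-hand side $\xi$ supported at $k=0$. Letting $N\to\infty$ gives $\xi=v_0-DFv_{-1}$ with $v_0\in B^+(y)$ and $DFv_{-1}\in B^-(y)$. ∎

## IV. Turnpike phenomenon in nonlinear maximum hands-off control

We now drop the requirement that the transfer be cheap. The following definition extends the usual turnpike inequality to several turnpikes and to nearly optimal processes.

**Definition 1.** Let $\Gamma^1,\dots,\Gamma^q$ be disjoint nonempty compact sets that are permuted by $F$. System (1) has the *turnpike property* with these turnpikes if there is $a>0$ such that, for every compact $Q$ and $C>0$, there are $\varepsilon_0,\tau,K>0$ for which the following holds. Every process on an interval $I$, with endpoints in $Q$, $J[u]\le C$ and $e[u]\le\varepsilon_0$, admits disjoint, possibly empty intervals $I_i=[\alpha_i,\beta_i]\subset I$, $1\le i\le q$, such that

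$$\mu\Big(I\setminus\bigcup_iI_i\Big)\le\tau, \tag{T1}$$

$$\sum_iJ[u;I_i]\le K\,e[u], \tag{T2}$$

$$d(x(t),\Gamma^i_t)\le K\big[e^{-a(t-\alpha_i)}+e^{-a(\beta_i-t)}+e[u]\big]\quad\text{for }t\in I_i. \tag{T3}$$

In particular, an optimal control vanishes outside at most $q+1$ windows of total length at most $\tau$, however long the horizon is. Note that, by periodicity, the sets $\Gamma^i_t$ are separated from each other uniformly in $t$.

### A. Review of hyperbolic invariant sets

A compact invariant set is *isolated* if it contains every two-sided orbit that stays sufficiently close to it. The set $\Lambda$ is isolated by its definition.

**Proposition IV.1.** *Let $\Gamma$ be isolated and $R(\Gamma)$ hyperbolic. There are $a,\rho_0,K>0$ and an integer $P\ge1$ such that the following hold.*

*(a) $R(\Gamma)$ is a disjoint union of compact sets $R^1,\dots,R^q$, the mixing components. They are permuted by $F$, and $F^P$ maps each onto itself and is topologically mixing there. The unions over the cycles of the permutation, the basic sets, are topologically transitive.*

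*(b) Every orbit segment $y_k,\dots,y_l$ within $\rho_0$ of $R(\Gamma)$ satisfies $d(y_j,R(\Gamma))\le K[e^{-a(j-k)}+e^{-a(l-j)}]$.*

*(c) For integers $k<l$ and points $y\in R^i_k$, $z\in R^i_l$, there is $w\in R^i_k$ with $d(w,y)+d(F^{l-k}w,z)\le Ke^{-a(l-k)}$.*

This is classical, and we indicate how it follows from [26, §6.4 and Chapter 18]. For nearby $y,z\in R(\Gamma)$, the two intersection points of their local stable and unstable manifolds lie in $\Gamma$ by isolation, and they are chain recurrent in $\Gamma$. Hence $R(\Gamma)$ has local product structure and is locally maximal. Its periodic points are dense by shadowing, and (a) is the spectral decomposition theorem.

Next, if an orbit stays close to an orbit of a hyperbolic set on a time interval, their distance decays exponentially away from the ends of that interval. Together with shadowing, this gives (b). For (c), apply the specification theorem to orbit segments centered at $y$ and $z$, each of length $l-k-O(1)$, and use the same decay.

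### B. Turnpike analysis for maximum hands-off control

**Theorem IV.2.** *Under Assumptions 1 and 2, system (1) has the turnpike property with some finite family of turnpikes if and only if $R$ is hyperbolic. In that case the mixing components of $R$ can be taken as the turnpikes. If $M$ is compact, both conditions are equivalent to $\Omega$-stability of $F$.*

The last sentence follows from the first. On a compact manifold, hyperbolicity of $R$ is equivalent to Axiom A with no cycles, and hence to $\Omega$-stability [27], [28].

*Proof of sufficiency.* Let $R$ be hyperbolic, with mixing components $R^i$. Fix $Q$ and $C$, and take $X$ from Assumption 1. By Corollary III.3, estimate (3) holds for $\Gamma=R$ with $K=2$, some $\delta>0$ and an integer $\tau$. We may decrease $\delta$, and we assume in particular that the sets $R^i_t$ are more than $4\delta$ apart.

(Step 1) There are $N_1,\rho_1>0$ such that

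$$V(k,y;l,z)\le K\big[\Delta+e^{-a(l-k)}\big],\qquad\Delta=d(y,R^i_k)+d(z,R^i_l), \tag{4}$$

for all integers with $l-k\ge N_1$, whenever $\Delta\le\rho_1$. Indeed, apply Proposition IV.1(c) to the points of $R^i_k$ and $R^i_l$ nearest to $y$ and $z$. Then correct the first and the last $L$ time units of the resulting free trajectory by Proposition II.2.

(Step 2) There is $\sigma\in(0,\delta)$ with the following property. If a process in $X$ on an interval $[k,l]$ with integer ends costs at most $\sigma$, and if $d(x(k),R^i_k)\le\sigma$ and $d(x(l),R^i_l)\le\sigma$, then

$$d(x(t),R^i_t)\le\delta\quad\text{for all }t\in[k,l].$$

To see this, take such processes with $\sigma\to0$. By transitivity of the basic set containing $R^i$, the points $x(k),\dots,x(l)$ can be completed to periodic $o(1)$-chains in $X\cup R$. All Hausdorff limits of these chains lie in $R$, so $\max_td(x(t),R_t)\to0$. Since $x$ is continuous and the components are separated, the nearest component is always $R^i_t$.

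(Step 3) Choose $\rho\le\min(\sigma,\rho_1/2)$ and an integer $N_2\ge N_1$ so that the right side of (4) is at most $\sigma/2$ when $\Delta\le2\rho$ and $l-k\ge N_2$. Put $\varepsilon_0=\sigma/2$, and consider a process as in Definition 1. Let

$$S_i=\{k\in I\cap\mathbb Z:\ d(x(k),R^i_k)<\rho\}.$$

By Proposition II.1, at most $N$ integers in $I$ belong to no $S_i$, where $N$ does not depend on the process.

Call $i$ *visited* if $S_i$ has more than $N_2$ elements. For such $i$, put $k_i=\min S_i$ and $l_i=\max S_i$. By (4),

$$J[u;[k_i,l_i]]\le\sigma/2+e[u]\le\sigma.$$

By Step 2, $x(t)$ stays within $\delta$ of $R^i_t$ on all of $[k_i,l_i]$. These intervals are therefore disjoint. Their complement in $I$ consists of at most $q+1$ intervals, which together contain at most $N+qN_2$ integers.

Put $I_i=[k_i+\tau,l_i-\tau]$ for visited $i$, and $I_i=\emptyset$ otherwise. Then (T1) holds with the constant $N+qN_2+q+1+2q\tau$. Applying (3) on each $[k_i,l_i]$ and adding the excesses gives (T2) with $K=2$.

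(Step 4) On $I_i$ the cost is at most $\min(2e[u],\delta)$. Proposition III.1, with $F_k=F$ and $w_k=1$, gives an orbit segment $y_k$ with

$$d(y_k,x(k))\le K\min(2e[u],\delta)\quad\text{for }k\in I_i\cap\mathbb Z.$$

If $\delta$ was chosen small enough, this segment stays within $\rho_0$ of $R$. Proposition IV.1(b) then bounds $d(x(k),R)$ by the right side of (T3). Gronwall's inequality extends the bound to $d(x(t),R_t)$ for all $t\in I_i$. The nearest component is $R^i_t$, so (T3) holds. ∎

*Proof of necessity.* Suppose that Definition 1 holds, and put $\Gamma=\bigcup_i\Gamma^i\subset\Lambda$. Take $C=1$, and let $Q$ be a compact neighborhood of $\bigcup_t\Lambda_t$. From (T1) and (T3) we obtain the following.

$(*)$ For every $\eta>0$ there is $\tau_\eta$ such that each process with endpoints in $Q$ and sufficiently small cost satisfies $\mu\{t:d(x(t),\Gamma_t)>\eta\}\le\tau_\eta$.

(Step 1) Consider a process on $[s,t]$ with cost at most $\delta$ that stays within $\delta$ of $\Gamma_r$ for all $r$. If $\delta$ is small, it stays near a single $\Gamma^i_r$ and at a fixed positive distance from the others. Since $e[u]\le\delta$, (T3) bounds the lengths of the intervals $I_j$, $j\ne i$. By (T1), there is a constant $\tau'$ such that $I_i\supset[s+\tau',t-\tau']$ whenever $t-s>2\tau'$.

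Thus (T2) gives (3). By Theorem III.2, there is no nonzero bounded costate along $\Gamma$, hence none along $R(\Gamma)$. By Corollary III.3(a), $R(\Gamma)$ is hyperbolic.

(Step 2) Free trajectories are optimal. If one stays within $\delta$ of $\Gamma_t$ for all $t$, apply Step 1 and (T3) on $[-T,T]$ and let $T\to\infty$. This gives $x(0)\in\Gamma$. Hence $\Gamma$ is isolated, and $R(\Gamma)$ is a finite union of basic sets.

For $z\in\Lambda$, the function $d(\varphi_t(z),\Gamma_t)$ is Lipschitz in $t$. By $(*)$ it tends to zero as $t\to\pm\infty$. So the limit sets $\alpha(z)$ and $\omega(z)$ lie in $\Gamma$. Being chain transitive, each of them lies in a single basic set.

(Step 3) Let $B_1,\dots,B_n,B_{n+1}=B_1$ be basic sets, and let $z_j\in\Lambda$ satisfy $\alpha(z_j)\subset B_j$ and $\omega(z_j)\subset B_{j+1}$. We show that $z_j\in B_j$ for all $j$.

Join long segments of the orbits of the $z_j$ by long orbit segments in the basic sets. This gives periodic chains with at most $2n$ jumps, all arbitrarily small. Remove each jump by Proposition II.2. We obtain processes of arbitrarily small cost that go around the cycle any prescribed number of times. On each round they follow $\varphi_t(z_j)$, $0\le t\le1$, exactly, up to an integer time shift.

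If some $z_j$ were outside $\Gamma$, this would contradict $(*)$. So the periodic chains lie in $\Gamma$, and $z_j\in R(\Gamma)$. The basic set containing $z_j$ contains $\alpha(z_j)$ and therefore equals $B_j$.

(Step 4) We conclude with the Butler–McGehee argument (see [24]). Suppose that $y\in R\setminus R(\Gamma)$, and let $E\ni y$ be compact, invariant and chain transitive. By Step 2, $E$ meets some basic set $B$. Choose a compact neighborhood $O$ of $B$ that excludes $y$ and the other basic sets.

Take $\varepsilon$-chains in $E$ from $B\cap E$ to $y$, and consider their first points outside $O$. As $\varepsilon\to0$, the number of preceding steps tends to infinity. These points therefore accumulate at some $z\in E\setminus B$ with $F^{-k}(z)\in O$ for all $k\ge1$. Thus $\alpha(z)\subset B$, and $\omega(z)$ lies in a basic set that again meets $E$.

Repeating the construction produces a cycle as in Step 3 with $z_j\notin B_j$, a contradiction. Hence $R=R(\Gamma)$, and $R$ is hyperbolic. ∎

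**Remark IV.1.**
1. The condition involves neither $\ell$ nor the size of the input bound.
2. If (1) is time-invariant, the vectors $DF^k(y)f(y)=f(F^ky)$ are bounded for $y\in R$. Hyperbolicity then forces $f=0$ on $R$. So a time-invariant system has the turnpike property if and only if $R$ consists of finitely many hyperbolic equilibria. In particular, a limit cycle rules the property out when the arrival time is fixed.
3. We do not claim that an $L^0$ minimizer always exists in the nonlinear case. When $R$ is hyperbolic, Theorem IV.2 applies to every such minimizer, to the tails of minimizing sequences, and to the $L^1$ minimizers of Theorem II.3.

### C. A converse for exactly optimal controls

The necessity proof above uses nearly optimal processes. They can be dispensed with if the property is required to be robust. Call two smooth 1-periodic systems close if $f$, $D_xf$ and $G$ are uniformly close.

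**Theorem IV.3.** *Let $M$ be compact, let $\ell=\ell^0$, and let Assumption 2 hold. Then $F$ is $\Omega$-stable if and only if every system sufficiently close to (1) satisfies Definition 1 for its optimal processes. The turnpikes and the constants may depend on the system.*

*Proof.* Assumption 2 is an open condition by Step 1 of Proposition II.2, and $\Omega$-stability is open as well. So the "only if" part follows from Theorem IV.2. Suppose now that $F$ is not $\Omega$-stable.

(Step 1) By the theorem of Aoki and Hayashi [29], [30], a diffeomorphism that is not Axiom A without cycles is a $C^1$ limit of diffeomorphisms $F'$ having a nonhyperbolic periodic orbit. We may take $F'$ smooth, keeping its 1-jet along that orbit. Put

$$h_t(y)=\exp_y\big(\beta(t)\exp_y^{-1}F^{-1}F'(y)\big),$$

where $\beta$ is a fixed smooth function equal to $0$ near $t=0$ and to $1$ near $t=1$. Then $\varphi_t\circ h_t$, $0\le t\le1$, is generated by a smooth periodic drift close to $f$, whose Poincaré map is $F'$.

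Let $\bar x$ be the nonhyperbolic periodic trajectory. In the coordinates $\xi=\exp_{\bar x(t)}^{-1}x$, and with the covariant derivative along $\bar x$, the system reads

$$\dot\xi=A(t)\xi+O(|\xi|^2)+\big(B(t)+O(|\xi|)\big)u.$$

Cutting off the two remainders in a thin tube is another small perturbation. We thus obtain a system, arbitrarily close to (1), that is exactly linear near $\bar x$.

(Step 2) Let $\pi$ be a complex Floquet costate along $\bar x$ whose multiplier has modulus one. The function $|B(t)^\top\operatorname{Re}(c\pi(t))|_1$ attains its maximum over $|c|=1$ and $t\in\mathbb R$, and this maximum is positive by Assumption 2. So there is a real costate $p$ for which $\psi=B^\top p$ satisfies $\max_t|\psi(t)|_1=1$.

Let $t_*$ be a maximum point, chosen to be a density point of $\{|\psi|_1=1\}$ if that set has positive measure. For each $T>1$, put $I=[t_*-T,t_*+T]$. There are sets $E\subset I$ of arbitrarily small measure, and numbers $\kappa\in(0,1]$, such that

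$$|\psi|_1\ge\kappa\ \text{on }E,\qquad|\psi|_1\le\kappa\ \text{on }I\setminus E,\qquad\mu(E\cap[t_*-1,t_*+1])>0.$$

Indeed, in the case of positive measure take $\kappa=1$ and a small part of the level set. Otherwise take $E=I\cap\{|\psi|_1>\kappa\}$ with $\kappa<1$ close to one.

The control $u=1_E\operatorname{sign}\psi$ maximizes $\psi(t)\cdot v-\kappa\ell^0(v)$ at each time. Apply it starting on $\bar x$. If $\mu(E)$ is small, every control $u'$ with $J[u']\le J[u]$ keeps the state in the linear region, where $\frac{d}{dt}\langle p,\xi\rangle=\psi\cdot u'$. If $u'$ reaches the same endpoint as $u$, then $\int\psi\cdot u'=\int\psi\cdot u$, and hence $J[u']\ge J[u]$. So $u$ is a maximum hands-off control.

(Step 3) Suppose that the perturbed system satisfies Definition 1 for optimal processes. Statement $(*)$, applied to the free trajectory $\bar x$, shows that $\bar x(t)\in\Gamma_t$. The first paragraph of Step 1 of the necessity proof, together with (T2), shows that cheap optimal controls near $\Gamma$ vanish on $[s+\tau',t-\tau']$. The controls of Step 2 contradict this for $T>\tau'+1$. ∎

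### D. Asymptotics of the optimal cost

The turnpike property is useful in design because it decouples the two ends of the horizon. Let $R$ be hyperbolic and write $V_T=V(0,x_0;T,x_f)$. Let $V_i^-$ be the infimal cost of steering $x_0$ at time $0$ to $R^i_k$ at some integer time $k>0$. Let $V_i^+(T)$ be the infimal cost of steering some point of $R^i_l$, at some integer time $l<T$ of either sign, to $x_f$ at time $T$. Put

$$V_\infty(T)=\min_{1\le i\le q}\big[V_i^-+V_i^+(T)\big].$$

This function is $P$-periodic, and it is constant for time-invariant systems.

**Theorem IV.4.** *Let $R$ be hyperbolic. There is $a'>0$ such that, for every compact $Q$ and $C>0$, there are $K,T_0$ for which*

$$|V_T-V_\infty(T)|\le Ke^{-a'T}$$

*whenever $x_0,x_f\in Q$, $T\ge T_0$ and $V_T\le C$.*

*Proof.* (Step 1) Take nearly optimal processes for $V_i^-$ and $V_i^+(T)$, delay the second by $jP$, and join them by (4) with $\Delta=0$. This gives

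$$\limsup_{j\to\infty}V_{T+jP}\le V_\infty(T). \tag{5}$$

(Step 2) Let $V_T\le C$ with $T$ large, and take a process of excess at most $e^{-T}$. By (T1), some $I_i$ has length at least $(T-\tau)/q$. Let $k<l$ be the integers nearest to its trisection points. By (T3), $x(k)$ and $x(l)$ lie within $Ke^{-a'T}$ of $R^i_k$ and $R^i_l$, where $a'=\min(1,a/(4q))$.

By (4), the piece on $[k,l]$ can be replaced by a piece on $[k,l+jP]$ with the same endpoints and cost at most $Ke^{-a'T}$, for any $j\ge-1$. At the same cost, $x(k)$ can be steered to $R^i_l$, and $x(l)$ can be reached from $R^i_k$. Hence

$$V_{T+jP}\le V_T+Ke^{-a'T}\quad(j\ge-1),\qquad V_\infty(T)\le V_T+Ke^{-a'T}. \tag{6}$$

(Step 3) In particular, $V_{T+jP}\le C+1$ for all $j\ge0$. Apply (6) at the horizon $T+jP$, with $C+1$ in place of $C$, to obtain

$$V_{T+(j-1)P}\le V_{T+jP}+Ke^{-a'(T+jP)}\qquad(j\ge1).$$

Summing over $j$ and using (5) gives $V_T\le V_\infty(T)+Ke^{-a'T}$. ∎

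## V. Examples

**Linear systems.** Let $\dot x=Ax+Bu$, where $(A,B)$ is controllable and $A$ has no imaginary eigenvalue. Then $\Lambda=R=\{0\}$. Assumption 1(ii) follows by integrating the stable component forward and the unstable component backward.

Suppose that $x_0$ can be steered to the origin and that $x_f$ can be reached from it. This includes the endpoints considered in [1]. Then $V_T$ is bounded for large $T$, and a maximum hands-off control exists by Theorem II.3 and Lyapunov's convexity theorem. By Theorem IV.2, every such control vanishes on $[\tau,T-\tau]$, and

$$|u(t)|+|x(t)|\le K\big[e^{-at}+e^{-a(T-t)}\big].$$

**Damped mechanical systems.** Let

$$\ddot\theta+c\dot\theta+\nabla W(\theta)=Bu$$

on a flat torus, with $c>0$ and $W$ a Morse function. Suppose that $(\nabla^2W,B)$ is controllable at each of the $q$ critical points. Damping gives Assumption 1. The energy decreases strictly along nonconstant free motions, so $R$ consists of the $q$ equilibria. They are hyperbolic, and the Hautus test gives Assumption 2.

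Hence maximum hands-off controls of bounded cost, with endpoints in a compact set, act in at most $q+1$ windows of bounded total length. For the damped pendulum there are at most three windows, whatever the torque bound.

**All turnpikes may be used.** Let $\dot x=f(x)+u$ on $\mathbb R$, where $f$ is affine and nonconstant near each of $\pm\infty$. Suppose that $f$ has exactly $q$ zeros $x^1,\dots,x^q$, all simple and in $(x_0,x_f)$, and that $|f|<1$ on $[x_0,x_f]$. For small $h>0$, put $p=0$ outside $[x_0,x_f]$, and on this interval put

$$p(x)=\begin{cases}h/f(x),&f(x)\ge h,\\ (1+h)/(1+f(x)),&f(x)<h.\end{cases}$$

Then $p(x)(f(x)+v)\le h+\ell^0(v)$ for all $x$ and $|v|\le1$. On $[x_0,x_f]$, equality holds for the feedback $v=1_{\{f(x)<h\}}$. Integration along any process shows that this feedback is a maximum hands-off control for its own travel time, which is continuous in $h$ and equals

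$$T=\log(1/h)\sum_{i=1}^q|f'(x^i)|^{-1}+O(1).$$

Its cost is bounded as $h\to0$. The trajectory coasts near $x^i$ for a fraction of the horizon that tends to $|f'(x^i)|^{-1}/\sum_j|f'(x^j)|^{-1}$. So all $q$ intervals in Definition 1 can have length proportional to $T$.

## VI. Conclusions

Under compactness and linearized controllability assumptions, the turnpike property of optimal and nearly optimal hands-off transfers of bounded cost has been shown to be equivalent to hyperbolicity of the chain recurrent set of the drift. When it holds, an optimal input acts in boundedly many windows of bounded length, and the optimal cost splits, up to an exponentially small error, into the costs of entering and leaving one turnpike. On compact manifolds, the global property characterizes $\Omega$-stability, and the hands-off estimate for cheap transfers characterizes structural stability. Problems with adjustable arrival time, in which limit cycles might also serve as turnpikes, are left open.

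## References

[1] N. Sakamoto and M. Nagahara, "The turnpike property in the maximum hands-off control," arXiv:2004.14575, 2020.

[2] M. Athans and P. L. Falb, *Optimal Control*. McGraw-Hill, 1966.

[3] M. Nagahara, D. E. Quevedo, and D. Nešić, "Maximum hands-off control: A paradigm of control effort minimization," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[4] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[5] E. Trélat and E. Zuazua, "The turnpike property in finite-dimensional nonlinear optimal control," *J. Differential Equations*, vol. 258, 2015.

[6] E. Trélat and E. Zuazua, "Turnpike in optimal control and beyond: A survey," arXiv:2503.20342, 2025.

[7] A. Agrachev and B. Kazandjian, "Optimal control for linear systems with $L^1$-norm cost," *J. Optim. Theory Appl.*, vol. 204, 2025.

[8] Y. Oishi, T. Iwata, and M. Nagahara, "Infinite-horizon sparse optimal control: Solution through a finite-horizon subproblem and its receding-horizon implementation," arXiv:2608.17464, 2026.

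[9] C. Esteve-Yagüe and B. Geshkovski, "Sparsity in long-time control of neural ODEs," arXiv:2102.13566, 2021.

[10] D. P. Jha and R. K. George, "Turnpike and sparse optimal control for semiautonomous neural ODEs," arXiv:2606.29343, 2026.

[11] N. Sakamoto and E. Zuazua, "The turnpike property in nonlinear optimal control — A geometric approach," *Automatica*, vol. 134, 2021.

[12] A. J. Zaslavski, *Turnpike Properties in the Calculus of Variations and Optimal Control*. Springer, 2006.

[13] L. Grüne and M. A. Müller, "On the relation between strict dissipativity and turnpike properties," *Systems Control Lett.*, vol. 90, 2016.

[14] A. Agrachev, I. Beschastnyi, and M. Motta, "Singular extremals of optimal control problems with $L^1$ cost," arXiv:2511.21527, 2025.

[15] J. F. Selgrade, "Isolated invariant sets for flows on vector bundles," *Trans. Amer. Math. Soc.*, vol. 203, 1975.

[16] R. J. Sacker and G. R. Sell, "Existence of dichotomies and invariant splittings for linear differential systems, II," *J. Differential Equations*, vol. 22, 1976.

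[17] R. Mañé, "Characterizations of AS diffeomorphisms," in *Geometry and Topology*, Lecture Notes in Math., vol. 597. Springer, 1977.

[18] S. Yu. Pilyugin, *Shadowing in Dynamical Systems*, Lecture Notes in Math., vol. 1706. Springer, 1999.

[19] S. Yu. Pilyugin and S. Tikhomirov, "Lipschitz shadowing implies structural stability," *Nonlinearity*, vol. 23, 2010; arXiv:1010.3688.

[20] T. Shinbrot, E. Ott, C. Grebogi, and J. A. Yorke, "Using chaos to direct trajectories to targets," *Phys. Rev. Lett.*, vol. 65, 1990.

[21] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

[22] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[23] C. Conley, *Isolated Invariant Sets and the Morse Index*. Amer. Math. Soc., 1978.

[24] M. W. Hirsch, H. L. Smith, and X.-Q. Zhao, "Chain transitivity, attractivity, and strong repellors for semidynamical systems," *J. Dynam. Differential Equations*, vol. 13, 2001.

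[25] T. Ikeda and M. Nagahara, "Maximum hands-off control without normality assumption," arXiv:1511.05757, 2015.

[26] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge Univ. Press, 1995.

[27] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[28] J. Palis, "On the $C^1$ $\Omega$-stability conjecture," *Publ. Math. IHÉS*, vol. 66, 1988.

[29] N. Aoki, "The set of Axiom A diffeomorphisms with no cycles," *Bol. Soc. Brasil. Mat.*, vol. 23, 1992.

[30] S. Hayashi, "Diffeomorphisms in $\mathcal F^1(M)$ satisfy Axiom A," *Ergodic Theory Dynam. Systems*, vol. 12, 1992.
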